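# How Many Hops Should a Consensus Controller Use? Sharp Bounds for Static Symmetric Feedback with Communication Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-variance consensus under static symmetric feedback, where each agent uses measurements from within $n$ hops and all measurements arrive with delay $f(n)$. For continuous-time single integrators on any connected graph of radius $\rho$, we prove that $n\ge2$ hops bring the optimal variance within a factor $1+12\rho/(n^2-1)$ of the all-to-all optimum with the same delay. We also determine the optimal variance asymptotically, with exact constants, on rings, paths and square tori, and in the worst case over graphs of given radius. For power-law delays, the best architecture uses $O(\sqrt\rho)$ hops on every graph. For linear delays on a large ring with $N$ agents, it uses about $0.263\sqrt N$ hops. We further show that the critical relative delay increase per hop has order $1/n^2$. Above a constant multiple of this rate, centralized control is suboptimal on all graphs of large diameter, and below another multiple it is optimal on all rings. The asymptotic laws for subquadratic power-law delays extend to discrete time and to double integrators with fixed derivative gain.

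**Index Terms:** consensus, controller architecture, feedback delay, network coherence, polynomial filters.

## I. Introduction

Large multi-agent systems are controlled over networks of limited capacity. An agent that listens to more distant agents learns more about the global state, but it waits longer for each measurement. The communication range is therefore a design variable, and one would like to know its best value.

**Related work on delayed consensus** describes the variance for a fixed delay. The scalar problem was solved in [1], and [2], [3] derived the resulting limit on network performance, which is attained by the complete graph. Without delays, [4] found how the variance scales on lattices with a fixed communication range, and [5] related it to the Kemeny constant of a random walk.

**Related work on architecture-dependent latency** includes [6], which studies convergence rates on lattices with time-slotted communication. Ballotta, Jovanović and Schenato [7], [8] posed the minimum-variance problem considered here. They showed that gain design is convex for continuous-time single integrators, and found numerically that sparse controllers can beat centralized ones. For a ring with gains obtained from a quadratic surrogate, they split the variance into a network cost and a latency cost. Later work compares architectures numerically in terms of convergence rate [9] and treats spatially invariant plants with delays [10]. An explicit optimal observation radius is derived in [11] for a static team problem on a line, in which actions do not affect the state.

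**Addressed Problem.** The trade-off of [7] is analytical only for one topology, one agent model and suboptimal gains. To our knowledge, three questions have remained open. How does the optimal variance depend on the number of hops? How fast must delays grow for centralized control to lose? How many hops are best?

**Original Contribution.** We answer these questions for optimal static symmetric gains, with bounds for all connected graphs and exact asymptotics for three standard families. Our controllers are polynomials in a local matrix. Polynomial and Chebyshev filters are established tools for accelerating consensus [12], [13], and spanning trees are used to build fast Markov chains in [14]. Two ingredients are specific to our problem. The first is a filter that is nearly as steep as possible on slow modes while placing most other modes near the variance-minimizing gain. The second is a tree-based matrix whose bounds do not involve node degrees. The matching lower bounds rest on Bernstein's inequality.

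**Preview of Key Results.** Let $J(n)$ be the least variance of $N$ continuous-time single integrators with $n$ hops and delay $f(n)$. On every connected graph of radius $\rho$,

$$
1\le\frac{J(n)}{C^*(N-1)f(n)}\le1+\frac{12\rho}{n^2-1},\qquad n\ge2, \tag{I.1}
$$

where $C^*\approx1.532$. On rings, paths and square tori, as $N\to\infty$ and uniformly in $n$,

$$
J(n)=(1+o(1))\,Nf(n)\Big(C^*+\frac{R}{n^2}\Big), \tag{I.2}
$$

with $R$ given in Table I. The two terms are the counterparts, for optimal gains, of the latency and network costs in [7].

**Table I.** Network coefficient and optimal number of hops for continuous-time single integrators.

| Topology | $R$ | Optimal $n$ for $f(n)\propto n$ |
|---|---|---|
| Ring | $N/(3\pi)$ | $\sim\sqrt{R/C^*}\approx0.263\sqrt N$ |
| Path | $2N/(3\pi)$ | $\sim\sqrt{R/C^*}\approx0.372\sqrt N$ |
| Square torus $\mathbb Z_L^2$, $N=L^2$ | $2\ln N/\pi^2$ | $\sim\sqrt{R/C^*}\approx0.364\sqrt{\ln N}$ |
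| Any graph of radius $\rho$ | worst case $4\rho/\pi$, as $n\to\infty$ | $\le10\sqrt\rho$ |

**Paper Outline.** Section II states the problem, and Section III reduces it to a spectral one. Section IV constructs the controllers and proves (I.1). Section V gives the matching lower bounds and identifies the optimal architecture. Section VI treats other agent dynamics, and Section VII concludes. Longer proofs are in the Appendix.

## II. Problem Setup

Let $G$ be a connected undirected graph on $N\ge2$ agents, with hop distance $\operatorname{dist}$, diameter $D$ and radius $\rho\le D$. The vector $\bar x\in\mathbb R^N$ stacks the agent states. The consensus error is $x=\Omega\bar x$, where $\Omega=I-\mathbf 1\mathbf 1^\top/N$. We adopt the model of [7].

**Assumption 1** (Communication model). In architecture $n\ge1$, each agent receives the states of all agents within $n$ hops with a common delay $\tau_n=f(n)$. The sequence $f$ is positive and strictly increasing.

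**Feedback Control.** The control input is $-K\bar x(t-\tau_n)$, where $K$ lies in the linear space

$$
\mathcal K_n=\{K=K^\top:\ K\mathbf 1=0,\ K_{ij}=0\text{ if }\operatorname{dist}(i,j)>n\}.
$$

As in [7], [8], gains may have either sign. The centralized architecture is $n=D$.

**Problem 1.** Determine

$$
J(n)=\inf_{K\in\mathcal K_n}\ \lim_{t\to\infty}\mathbb E\|x(t)\|^2,
$$

where the infimum is over stabilizing gains, and find the minimizers of $J$.

Throughout, $n^*$ denotes an arbitrary minimizer.

## III. Continuous-Time Agent Dynamics

Until Section VI, the agents are single integrators driven by independent standard Brownian motions:

$$
d\bar x(t)=-K\bar x(t-\tau_n)\,dt+d\bar w(t).
$$

Let $\lambda_2,\dots,\lambda_N$ be the eigenvalues of $K$ on $\mathbf 1^\perp$. Define

$$
\Lambda=\frac\pi2,\qquad \varphi(x)=\frac{1+\sin x}{2x\cos x},\quad 0<x<\Lambda .
$$

**Proposition 1** (Stability and variance [1], [3], [7]). *The error is mean-square stable if and only if $\tau_n\lambda_j\in(0,\Lambda)$ for all $j\ge2$. Its steady-state variance is then $\tau_n\sum_{j\ge2}\varphi(\tau_n\lambda_j)$. The function $\varphi$ is strictly convex and is minimized at the solution $\beta\approx0.7391$ of $\beta=\cos\beta$.*

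Put $C^*=\varphi(\beta)\approx1.5319$, $\psi=\varphi-C^*\ge0$ and $V_0=C^*(N-1)$. We absorb $\tau_n$ into $K$ and call $K$ *admissible* if $\lambda_j\in(0,\Lambda)$ for all $j\ge2$. With $\Phi(K)=\sum_{j\ge2}\varphi(\lambda_j)$, we obtain

$$
J(n)=f(n)V(n),\qquad V(n)=\inf\{\Phi(K):K\in\mathcal K_n\text{ admissible}\}. \tag{III.1}
$$

A small multiple of the graph Laplacian is admissible, so $V$ is finite. Moreover, $V$ is nonincreasing and $V\ge V_0$. For $n\ge D$, the choice $K=\beta\Omega$ gives $V(n)=V_0$, and hence $n^*\le D$.

**Lemma 1.** *On $(0,\Lambda)$, the function $x\varphi(x)$ is increasing, and*

$$
\frac1{2x}\le\varphi(x)\le\frac1{2x}+\frac1{\Lambda-x},\qquad \psi(x)\ge\frac{(x-\beta)^2}{4}.
$$

*Proof.* With $t=\tan(x/2)$, we have $2x\varphi(x)=(1+t)/(1-t)$, which is increasing. Convexity of the tangent gives $t\le x/\Lambda$, so

$$
0\le\varphi(x)-\frac1{2x}=\frac{t}{x(1-t)}\le\frac1{\Lambda-x}.
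$$

Next, $\varphi'(x)=(1+\sin x)(x-\cos x)/(2x^2\cos^2x)$. Since $x\cos x\le1$ and $|x-\cos x|\ge|x-\beta|$, we get $|\varphi'(x)|\ge|x-\beta|/2$. Integrating from $\beta$ gives the last bound. ∎

## IV. Control Design

### A. Polynomial Gains

Call a symmetric matrix $M$ a *mixing matrix* if $M\mathbf 1=\mathbf 1$ and its eigenvalues on $\mathbf 1^\perp$ are $s_j=\cos\theta_j$ with $0<\theta_2\le\dots\le\theta_N\le\pi$. Its Kemeny constant is $\kappa(M)=\sum_{j\ge2}(1-s_j)^{-1}$. We will also use the counting condition

$$
\#\{j\ge2:\theta_j\le t\}\le Nt\qquad\text{for all }t>0. \tag{IV.1}
$$

Let $T_a$ be the Chebyshev polynomial defined by $T_a(\cos\theta)=\cos a\theta$. For integers $a\ge0$ and $b\ge2$, set

$$
q_a=\frac\Lambda2(1-T_a),\qquad F_b(s)=\frac{1-T_b(s)}{b^2(1-s)},\qquad p_{a,b}=F_b\,q_a+(1-F_b)\beta . \tag{IV.2}
$$

The polynomial $q_a$ acts strongly on slow modes, but it repeatedly touches both stability boundaries. The Fejér window $F_b$ retains $q_a$ near $s=1$ and replaces it by $\beta$ elsewhere.

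**Proposition 2** (Polynomial gains). *There is an absolute constant $c$ such that the following holds for every mixing matrix $M$ and every $n\ge2$. Some polynomial $p$ with $\deg p\le n-1$ and $p(1)=0$ makes $p(M)$ admissible and satisfies*

$$
\Phi(p(M))\le V_0+\frac{6C^*\kappa(M)}{n^2-1}. \tag{IV.3}
$$

*If (IV.1) holds, some such polynomial satisfies*

$$
\Phi(p(M))\le(1+cn^{-1/3})\Big(V_0+\frac{2\kappa(M)}{\pi n^2}\Big). \tag{IV.4}
$$

*Proof.* Both polynomials have the form (IV.2). See Appendix A. ∎

### B. General Network Topology

A scaled Laplacian can be a poor mixing matrix, because one node of high degree forces a small scale factor. We use a different matrix. For a spanning tree $\mathcal T$, let $W(\mathcal T)$ be its Wiener index, the sum of tree distances over unordered pairs of nodes.

**Proposition 3** (Tree mixing matrix). *For every spanning tree $\mathcal T$ of $G$, there is a mixing matrix $M$ that satisfies (IV.1) and $\kappa(M)\le2W(\mathcal T)/N$, and such that $(M^k)_{ij}=0$ whenever $\operatorname{dist}(i,j)>k+1$.*

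*Proof.* See Appendix B. ∎

Define $\Gamma=\min_{\mathcal T}W(\mathcal T)/N$. Then

$$
\Gamma\le\min\{\rho(N-1),\ (N^2-1)/6\}. \tag{IV.5}
$$

To see the first bound, take a breadth-first tree rooted at a center of $G$, and let $m_e$ count the nodes below edge $e$. Then $W=\sum_em_e(N-m_e)\le N\sum_em_e$, and $\sum_em_e$ is the sum of the depths. The second bound holds because the path maximizes the Wiener index [15].

**Theorem 1** (Variance on arbitrary graphs). *For every connected graph and every $n\ge2$,*

$$
V(n)\le V_0+\frac{12C^*\Gamma}{n^2-1}\le V_0\Big(1+\frac{12\rho}{n^2-1}\Big), \tag{IV.6}
$$

$$
V(n)\le(1+cn^{-1/3})\Big(V_0+\frac{4\Gamma}{\pi n^2}\Big). \tag{IV.7}
$$

*Proof.* Take $M$ from Proposition 3 for a tree attaining $\Gamma$. If $\deg p\le n-1$ and $p(1)=0$, then $p(M)\in\mathcal K_n$. Now apply Proposition 2 and (IV.5). ∎

**Remark 1** (Two hops are needed). On a star with center $r$, every admissible $K\in\mathcal K_1$ has $\operatorname{tr}K=2K_{rr}<\pi$. Lemma 1 and the Cauchy–Schwarz inequality give $V(1)\ge(N-1)^2/(2\pi)$, although $\rho=1$.

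Two further estimates will help us compare architectures. Let $B_i(n)$ be the set of nodes within $n$ hops of $i$, including $i$.

**Proposition 4.** *For every connected graph and all integers $m,n\ge1$,*

$$
V(mn)\le V_0+\frac{15}{m^2}V(n), \tag{IV.8}
$$

$$
V(n)\ge V_0+\frac{\beta^2}4\Big(\sum_i\frac1{|B_i(n)|}-1\Big). \tag{IV.9}
$$

*Proof.* Let $K\in\mathcal K_n$ be admissible. Then $M=I-2K/\Lambda$ is a mixing matrix, and $\kappa(M)\le\Lambda\Phi(K)$ by Lemma 1. Apply (IV.3) with $m+1$ in place of $n$. The resulting $p(M)$ lies in $\mathcal K_{mn}$, and $6C^*\Lambda<15$. This proves (IV.8).

For (IV.9), we adapt the least-squares computation of [8]. Row $i$ of $K-\beta I$ sums to $-\beta$ and has at most $|B_i(n)|$ nonzero entries. Hence

$$
\beta^2+\sum_{j\ge2}(\lambda_j-\beta)^2=\|K-\beta I\|_F^2\ge\sum_i\frac{\beta^2}{|B_i(n)|}.
$$

The last bound in Lemma 1 completes the proof. ∎

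## V. The Centralized-Distributed Trade-Off

We first show that these controllers are asymptotically optimal on the families of Table I, and then compare architectures.

**Theorem 2** (Exact asymptotics).

*(a) For rings, paths and square tori, with $R$ as in Table I,*

$$
V(n)=(1+o(1))\,N\,(C^*+R/n^2)
$$

*as $N\to\infty$, uniformly in $n\ge1$.*

*(b) For each $\rho\ge2$, there is a sequence of trees of radius $\rho$ along which, for every $n\ge1$,*

$$
\liminf\frac{V(n)}{N-1}\ge C^*+\frac{4\rho}{\pi n^2}-\frac{16}{\pi n}. \tag{V.1}
$$

*Consequently, the supremum of $V(n)/(N-1)$ over connected graphs of radius $\rho$ equals $(1+o(1))\big(C^*+4\rho/(\pi n^2)\big)$ as $n\to\infty$, uniformly in $\rho\ge2$.*

*Proof.* Part (a) and (V.1) are proved in Appendix C. The last claim combines (V.1) with (IV.5) and (IV.7). ∎

In particular, the constant $4/\pi$ in (IV.7) cannot be reduced. By (IV.5), (IV.7) and part (a), the path is asymptotically the worst graph on $N$ nodes as $n,N\to\infty$.

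### A. How Fast Must Delays Grow?

Measure the growth of the delay by

$$
\gamma_n=n^2\Big(\frac{f(n+1)}{f(n)}-1\Big).
$$

**Theorem 3** (Critical delay growth).

*(a) If $\liminf_n\gamma_n>48$, there is $D_0$, depending only on $f$, such that $J(\lceil D/2\rceil)<J(D)$ on every connected graph with $D\ge D_0$.*

*(b) If $\gamma_n\le1/150$ for all $n$, the centralized architecture is the unique optimum on every ring.*

*Proof.* (a) Choose $\gamma>48$ with $\gamma_k\ge\gamma$ for all large $k$, and let $n=\lceil D/2\rceil$. As $D\to\infty$,

$$
\frac{f(D)}{f(n)}\ge1+\gamma\sum_{k=n}^{D-1}k^{-2}\ge1+\gamma\Big(\frac1n-\frac1D\Big)=1+\frac{\gamma+o(1)}{D}.
$$

On the other hand, (IV.6) gives $V(n)/V_0\le1+12D/(n^2-1)=1+(48+o(1))/D$. Thus $f(n)V(n)<f(D)V_0$ for large $D$.

(b) Let $n<D$ and $S=\sum_{k=n}^{D-1}k^{-2}<2$. On a ring, $|B_i(n)|=2n+1$ and $N\ge2D$. Therefore

$$
\frac1{2n+1}-\frac1N\ge\sum_{k=n}^{D-1}\Big(\frac1{2k+1}-\frac1{2k+2}\Big)\ge\frac S{12}.
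$$

By (IV.9), $V(n)/V_0\ge1+\beta^2S/(48C^*)>1+S/140$. Meanwhile, $f(D)/f(n)\le e^{S/150}<1+S/140$. Hence $J(n)>J(D)$. ∎

**Remark 2** (Bounded delays can suffice). Part (a) covers $f(n)=n^\alpha$ for every $\alpha>0$, as well as $f(n)=\ln(n+1)$ and the bounded sequence $f(n)=2-n^{-1/2}$. Part (b) covers $f(n)=1-1/(200n)$. We have not optimized the two constants.

### B. The Optimal Number of Hops

Define the *coherence radius*

$$
n_c=\min\{n:V(n)\le2V_0\}.
$$

It depends only on the graph. For $0<\alpha<2$, also define

$$
\nu(R)=\sqrt{\frac{(2-\alpha)R}{\alpha C^*}} .
$$

**Theorem 4** (Optimal architecture). *Let $f(n)=f_1n^\alpha$ with $f_1,\alpha>0$.*

*(a) On every connected graph,*

$$
n^*\le2^{1/\alpha}n_c,\qquad n_c\le5\sqrt\rho,\qquad \frac{J(n^*)}{J(D)}\le2\Big(\frac5{\sqrt D}\Big)^\alpha .
$$

*(b) If $\alpha<2$, there is $c_\alpha>0$ such that $n^*\ge c_\alpha n_c$ on every connected graph.*

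*(c) If $\alpha<2$, then on rings, paths and square tori, as $N\to\infty$,*

$$
n^*\sim\nu(R),\qquad J(n^*)\sim\frac{2C^*}{2-\alpha}\,f_1N\,\nu(R)^\alpha . \tag{V.2}
$$

*If $\alpha>2$, then $n^*=1$ on these graphs for all large $N$.*

*(d) If $\alpha<2$, the supremum of $J(n^*)/(N-1)$ over connected graphs of radius $\rho$ is asymptotic to $\frac{2C^*}{2-\alpha}f_1\nu(4\rho/\pi)^\alpha$ as $\rho\to\infty$.*

*Proof.* (a) By (IV.6), $n_c\le\lceil\sqrt{12\rho+1}\,\rceil\le5\sqrt\rho$. The other two claims follow from $J(D)=f(D)V_0$ and

$$
f(n^*)V_0\le J(n^*)\le J(n_c)\le2f(n_c)V_0 .
$$

(b) Fix an integer $m$ with $15m^{\alpha-2}\le1/2$. From $J(n^*)\le J(mn^*)$ and (IV.8), we get $V(n^*)\le m^\alpha V_0+V(n^*)/2$. Thus $V(n^*)\le2m^\alpha V_0$. Take an integer $m'$ with $m'^2\ge30m^\alpha$. Applying (IV.8) again gives $V(m'n^*)\le2V_0$, so $n_c\le m'n^*$.

(c) Let $\alpha<2$ and write $n=y\nu$, where $\nu=\nu(R)\to\infty$. By Theorem 2(a), uniformly in $n$,

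$$
J(n)=(1+o(1))\,C^*f_1N\nu^\alpha\Big(y^\alpha+\frac{\alpha}{2-\alpha}y^{\alpha-2}\Big).
$$

The last factor diverges as $y\to0$ and as $y\to\infty$. Its unique minimum is $2/(2-\alpha)$, attained at $y=1$. Since $\lceil\nu\rceil/\nu\to1$, (V.2) follows.

If $\alpha>2$, Theorem 2(a) and $R\to\infty$ give $J(n)/J(1)\ge(1-o(1))2^{\alpha-2}$ uniformly in $n\ge2$. This exceeds one for large $N$.

(d) For the upper bound, use (IV.5) and (IV.7) at $n=\lceil\nu(4\rho/\pi)\rceil$. For the lower bound, apply (V.1) simultaneously to the finitely many $n\le2\rho$, which include $n^*$. By the arithmetic–geometric mean inequality, the last term in (V.1) is at most an $O(\rho^{-1/2})$ fraction of the sum of the first two, uniformly in $n$. Now minimize as in (c). ∎

Parts (a) and (b) show that all subquadratic power laws select the same number of hops on a given graph, up to factors depending only on the exponent.

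### C. Ring Topology: Comparison with Uniform Gains

On a ring, the controllers of Appendix C are circulant. The ring statements of Theorems 2(a) and 4(c) therefore also hold for the circulant design problem of [7]. For linear delays, (V.2) reads

$$
n^*\sim\sqrt{\frac N{3\pi C^*}},\qquad J(n^*)\sim2f_1\sqrt{\frac{C^*}{3\pi}}\,N^{3/2}.
$$

At $N=50$, the first expression equals $1.86$, which is consistent with the optimum $n=2$ computed in [7].

The analytical trade-off in [7] uses the normalized gain $\beta/(2n+1)$ on every link. At frequency $\xi=2\pi k/N$, the corresponding eigenvalue is

$$
\frac{2\beta}{2n+1}\sum_{\ell=1}^n(1-\cos\ell\xi)\le\frac{\beta n(n+1)\xi^2}6 .
$$

Use $\varphi(x)\ge1/(2x)$ for $0<|k|\le N^{1/4}$ and $\varphi\ge C^*$ for the other modes. For every $n<N/2$, the variance is then at least

$$
(1-o(1))f_1N\Big(C^*n+\frac N{4\beta(n+1)}\Big)\ge(1-o(1))f_1\sqrt{C^*/\beta}\,N^{3/2}.
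$$

Even with their best architecture, these gains thus lose an asymptotic factor of at least $\sqrt{3\pi/(4\beta)}>1.78$.

## VI. Double-Integrator and Discrete-Time Agent Dynamics

We now consider the other three models of [7].

**Agent Models.** The continuous-time double integrator, with fixed $\eta>0$, is

$$
\ddot{\bar x}(t)=-\eta\dot{\bar x}(t)-\eta K\bar x(t-\tau_n)+\dot{\bar w}(t). \tag{VI.1}
$$

In discrete time, we take unit sampling time, delay $\tau_n=\lceil f(n)\rceil$ and standard Gaussian white noise. The single integrator, for which we set $\eta=1$, is

$$
\bar x(k+1)=\bar x(k)-K\bar x(k-\tau_n)+\bar w(k). \tag{VI.2}
$$

The double integrator, with fixed $\eta\in(0,2)$, is

$$
\begin{aligned}
\bar x(k+1)&=\bar x(k)+\bar z(k),\\
\bar z(k+1)&=(1-\eta)\bar z(k)-\eta K\bar x(k-\tau_n)+\bar w(k).
\end{aligned} \tag{VI.3}
$$

Let $\hat J(n)$ be the optimal value in Problem 1 for one of these models.

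**Theorem 5** (Transfer to other dynamics). *Fix one of the models (VI.1)–(VI.3) and its gain $\eta$. Then*

$$
\frac{\eta^2\hat J(n)}{\tau_nV(n)}\to1\qquad\text{as }\tau_n\to\infty, \tag{VI.4}
$$

*uniformly over all connected graphs and all $n$.*

*If $f(n)=f_1n^\alpha$ with $0<\alpha<2$, every minimizer of $\hat J$ is $O(\sqrt\rho)$, with a constant independent of the graph. On rings, paths and square tori, (V.2) then holds for these minimizers, with $\eta^2\hat J$ in place of $J$.*

*Proof.* See Appendix D. ∎

## VII. Conclusion and Future Research

For static symmetric feedback and power-law delays, the best consensus controller for continuous-time single integrators needs $O(\sqrt\rho)$ hops on any connected graph of radius $\rho$. For subquadratic powers, rings and paths attain this order, and we found the exact constants for all four agent models, with fixed derivative gain.

Several questions remain. Our first-order asymptotics do not identify $n^*$ at $\alpha=2$, and the constants in Theorem 3 do not match. Joint optimization of the derivative gain, asymmetric gains and link-dependent delays are not covered here.

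## Appendix

### A. Proof of Proposition 2

Write $s=\cos\theta$ with $0<\theta\le\pi$. Put $u=\theta/2$ and $F=F_b(s)=\sin^2(bu)/(b^2\sin^2u)$. The function $e(y)=\csc^2y-y^{-2}$ has nonnegative Maclaurin coefficients, so it increases on $(0,\pi)$ from the value $1/3$.

**The Window.** We claim that $F<1$ and

$$
\frac F{1-F}\le\frac3{(b^2-1)\sin^2u}=\frac6{(b^2-1)(1-s)}. \tag{A.1}
$$

This is trivial if $F=0$. Otherwise, both claims follow from

$$
b^2\csc^2(bu)-\csc^2u\ge(b^2-1)/3 .
$$

If $bu<\pi$, the left side equals $b^2e(bu)-e(u)\ge(b^2-1)e(u)$. If $bu\ge\pi$, then $\sin u\ge2/b$, and the left side is at least $3b^2/4$.

It follows that $p_{a,b}(s)$ is a convex combination of $q_a(s)\in[0,\Lambda]$ and $\beta$, with positive weight on $\beta$. It therefore lies in $(0,\Lambda)$. Also, $p_{a,b}(1)=0$ and $\deg p_{a,b}\le a+b-1$.

**Proof of (IV.3).** Take $a=0$ and $b=n$, so that $p(s)=\beta(1-F)$. Since $x\varphi(x)$ is increasing, $\psi(p(s))\le C^*F/(1-F)$. Apply (A.1) and sum over the eigenvalues.

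**Proof of (IV.4).** Let $a\ge1$, and abbreviate $p=p_{a,b}(s)$ and $q=q_a(s)$.

Suppose first that $\theta\le t_0:=\pi/(2a)$. Then $q=\Lambda\sin^2(a\theta/2)\in(0,\Lambda/2]$. Convexity and Lemma 1 give

$$
\psi(p)\le\psi(q)\le\frac4{\pi a^2\theta^2}+\frac{e(\pi/4)+4}\pi-C^*\le\frac2{\pi a^2(1-s)}. \tag{A.2}
$$

The last step uses $(e(\pi/4)+4)/\pi<1.4<C^*$ and $\theta^2\ge2(1-s)$.

For arbitrary $\theta$, we have $p\ge\beta(1-F)$ and $\Lambda-p\ge(\Lambda-\beta)(1-F)$. Since $\frac1{2\beta}+\frac1{\Lambda-\beta}<2$, Lemma 1 yields $\varphi(p)\le2/(1-F)$. If $F\ge1/2$, this is at most $4F/(1-F)$.

If $F<1/2$, write $p=(1-2F)\beta+2F\bar p$ with $\bar p=(\beta+q)/2$. The same estimate gives $\varphi(\bar p)\le4$, so $\psi(p)\le8F$ by convexity. In both cases, (A.1) and $\sin u\ge\theta/\pi$ give

$$
\psi(p)\le\frac{8F}{1-F}\le\frac{24\pi^2}{(b^2-1)\theta^2}. \tag{A.3}
$$

By (IV.1),

$$
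\sum_{\theta_j>t_0}\theta_j^{-2}\le\int_{t_0}^\infty2t^{-3}\,Nt\,dt=\frac{2N}{t_0}.
$$

Using (A.2) for $\theta_j\le t_0$ and (A.3) for the other modes, we obtain

$$
\Phi(p_{a,b}(M))\le V_0+\frac{2\kappa(M)}{\pi a^2}+\frac{96\pi Na}{b^2-1}.
$$

For $n\ge4$, choose $b=\lceil n^{2/3}\rceil$ and $a=n-b\ge1$. Then $n^2/a^2=1+O(n^{-1/3})$ and $a/(b^2-1)=O(n^{-1/3})$. Since $N\le2V_0$, (IV.4) follows. For $n=2,3$, it follows from (IV.3) after enlarging $c$. ∎

### B. Proof of Proposition 3

Root $\mathcal T$ at any node, and regard the root as its own parent. Let $P_{ij}=1$ if $j$ is the parent of $i$, and $P_{ij}=0$ otherwise. Define

$$
Z=I+P,\qquad A=P+P^\top,\qquad \Delta=I+P^\top P,\qquad M=Z\Delta^{-1}Z^\top-I .
$$

Here $A$ is the adjacency matrix of $\mathcal T$ with a loop of weight two at the root. The matrix $\Delta=\operatorname{diag}(A\mathbf 1)$ is its degree matrix and has trace $2N$.

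**Spectrum and Locality.** Since $Z^\top\mathbf 1=\Delta\mathbf 1$ and $Z\mathbf 1=2\cdot\mathbf 1$, we have $M\mathbf 1=\mathbf 1$. Since $Z^\top Z=\Delta+A$, the matrix $M$ has the same eigenvalues as the irreducible random walk $\Delta^{-1}A$. This is the usual incidence-matrix relation between a graph and its line graph. Thus $M$ is a mixing matrix.

For $k\ge1$,

$$
(M+I)^k=Z(I+\Delta^{-1}A)^{k-1}\Delta^{-1}Z^\top .
$$

This matrix couples only nodes within $k+1$ hops. By the binomial formula, the same is true of $M^k$.

**Kemeny Constant.** The eigentime and commute-time identities [16] express the Kemeny constant of a reversible walk as

$$
\kappa=\frac1{2\operatorname{tr}\Delta}\sum_{i,j}\Delta_{ii}\Delta_{jj}\,r_{ij},
$$

where $r_{ij}$ is the effective resistance. Here $r_{ij}$ is the tree distance. The $m_e$ nodes below an edge $e$ have total degree $2m_e-1$, so

$$
\begin{aligned}
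2N\kappa(M)&=\sum_e(2m_e-1)(2N-2m_e+1)\\
&=4W(\mathcal T)+4\sum_em_e-(2N+1)(N-1).
\end{aligned}
$$

The sum of depths $\sum_em_e$ is at most $N(N-1)/2$. Hence $\kappa(M)\le2W(\mathcal T)/N$.

**Eigenvalue Count.** We use the edge-doubling comparison known for metric graphs [17]. A depth-first traversal of $\mathcal T$, followed by two turns around the loop, is a closed walk of length $2N$. It visits node $i$ exactly $\Delta_{ii}$ times.

Reading a vector $g\in\mathbb R^N$ along this walk gives a function $\hat g$ on $\mathbb Z_{2N}$ with

$$
\|\hat g\|^2=g^\top\Delta g,\qquad \tfrac12\sum_k(\hat g_{k+1}-\hat g_k)^2=g^\top(\Delta-A)g .
$$

The $j$th smallest eigenvalue of this quadratic form on the cycle is $1-\cos(\pi\lfloor j/2\rfloor/N)$. By the Courant–Fischer theorem,

$$
\theta_j\ge\pi\lfloor j/2\rfloor/N\ge(j-1)/N,
$$

which implies (IV.1). ∎

### C. Proof of Theorem 2

To prove uniformity in (a), consider any sequence of pairs $(N,n)$ with $N\to\infty$. It suffices to establish each bound along some subsequence.

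**Upper Bound in (a).** Let $\mathcal L$ be the graph Laplacian. Take $M=I-\mathcal L/2$ on rings and paths, and $M=I-\mathcal L/4$ on the torus. These mixing matrices couple only neighbors.

On the ring, the angles $\theta_j$ are $2\pi|k|/N$ with $-N/2<k\le N/2$, $k\neq0$, and $\kappa=(N^2-1)/6$. On the path, they are $\pi k/N$ with $1\le k<N$, and $\kappa=(N^2-1)/3$. Condition (IV.1) holds in both cases.

On the torus, the eigenvalues are $s=(\cos\xi_1+\cos\xi_2)/2$ with $\xi=2\pi k/L\in(-\pi,\pi]^2$. Since $(1-s)^{-1}=4|\xi|^{-2}+O(1)$, we get $\kappa\sim N\ln N/\pi$. Also, $|\xi|^2/\pi^2\le1-s\le\theta^2/2$, so $\theta\le t$ implies $|k|\le y:=Lt/\sqrt8$. There are at most $8y^2=Nt^2$ such nonzero $k$. As $\min\{Nt^2,N\}\le Nt$, (IV.1) holds.

In all three cases, $2\kappa/\pi\sim NR$ and $R\to\infty$. If $n\to\infty$, the upper bound follows from (IV.4).

If $n$ is constant, fix $\varepsilon\in(0,1)$ and take $p=(1-\varepsilon)q_n+\varepsilon q_1/2$. Then $p(M)\in\mathcal K_n$, and $0<p\le(1-\varepsilon/2)\Lambda$ on $[-1,1)$. At $s=1$, the polynomial has a simple zero with $|p'(1)|\ge(1-\varepsilon)\Lambda n^2/2$. Lemma 1 gives

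$$
\varphi(p(s))\le\frac2{(1-\varepsilon)\pi n^2(1-s)}+O_{n,\varepsilon}(1).
$$

Sum over the eigenvalues, let $N\to\infty$, and then let $\varepsilon\to0$.

**Tools for the Lower Bounds.** Let $K\in\mathcal K_n$ be admissible, with pseudoinverse $K^+$. On $\mathbf 1^\perp$, we have both $\psi(K)\succeq0$ and $\psi(K)\succeq\frac12K^+-C^*I$. Thus, for orthonormal vectors $v_1,\dots,v_m\perp\mathbf 1$,

$$
\Phi(K)\ge V_0-mC^*+\frac12\sum_{l=1}^mv_l^*K^+v_l . \tag{C.1}
$$

For $v\perp\mathbf 1$ and nonconstant $g$, the Cauchy–Schwarz inequality gives

$$
v^*K^+v\ge\frac{|v^*g|^2}{g^*Kg}. \tag{C.2}
$$

We use Bernstein's inequality [18] in the following form. If $u(t)$ is a finite sum of terms $c_ke^{\mathrm i\omega_kt}$ with real $|\omega_k|\le\omega$, then $\sup_{\mathbb R}|u^{(m)}|\le\omega^m\sup_{\mathbb R}|u|$.

**Lemma 2.** *Let $g\in\mathbb R^N$ satisfy $|g_i-g_j|\le\operatorname{dist}(i,j)$. Let $S$ be the set of nodes $i$ such that $g$ is not constant on $B_i(n)$. Then $Kg$ vanishes outside $S$, and $g^\top Kg\le\pi n^2|S|/8$.*

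*Proof.* The first claim follows from $(Kg)_i=\sum_jK_{ij}(g_j-g_i)$. For the second, set

$$
u(t)=\sum_{i,j\in S}K_{ij}e^{\mathrm it(g_i-g_j)}.
$$

Its frequencies are at most $n$ in modulus. Since $0\preceq K\preceq\Lambda I$, its values lie in $[0,\Lambda|S|]$. Every pair with $K_{ij}(g_i-g_j)\ne0$ lies in $S\times S$, so

$$
u''(0)=-\sum_{i,j}K_{ij}(g_i-g_j)^2=2g^\top Kg .
$$

Bernstein's inequality for $u-\Lambda|S|/2$ gives $u''(0)\le n^2\Lambda|S|/2$. ∎

If $R/n^2\to0$, the lower bound in (a) follows from $V\ge V_0$. We may therefore assume $n^2=O(R)$. All error terms below are uniform in $K$.

**Rings and Tori.** Write $G=\mathbb Z_L^d$ with $d\in\{1,2\}$, so that $n=o(L)$. Whenever $K_{ij}\ne0$, represent $i-j$ by an integer vector of $\ell_1$ norm at most $n$. Define

$$
\mu(\xi)=\frac1N\sum_{i,j}K_{ij}\cos\big(\xi\cdot(i-j)\big),\qquad\xi\in\mathbb R^d .
$$

At a grid point $\xi=2\pi k/L$, we have $\mu(\xi)=v_\xi^*Kv_\xi\in[0,\Lambda]$, where $v_\xi$ is the unit Fourier vector.

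For $d=2$, let $\bar\mu$ be the average of $\mu$ over rotations by multiples of $90^\circ$. For $d=1$, let $\bar\mu=\mu$. Then $\bar\mu$ is even, vanishes at zero, and lies in $[0,\Lambda]$ on the grid. Its Hessian at zero is a scalar matrix $hI$.

Put $H=\max|\bar\mu-\Lambda/2|$. Along a direction $w$, the frequencies of $\bar\mu$ are at most $n\|w\|_\infty$. At a point attaining $H$, the gradient vanishes, and some grid point lies within $\pi/L$ in the sup norm. Bernstein's inequality and Taylor's theorem give

$$
H\Big(1-\frac{\pi^2n^2}{2L^2}\Big)\le\frac\Lambda2 .
$$

Bernstein's inequality in the direction $(1,\dots,1)$ gives $dh\le n^2H$. Bounding the fourth derivative in the same way, we obtain

$$
\bar\mu(\xi)\le\frac{n^2H|\xi|^2}{2d}+\frac{n^4H|\xi|^4}{24}.
$$

Select the modes $0<|k|\le Y$, with $Y=L^{1/4}$ if $d=1$ and $Y=L/\ln L$ if $d=2$. There are $o(N)$ such modes, and $n|\xi|\to0$ uniformly on them. The selected set is invariant under the rotations used above. By (C.2) with $g=v_\xi$ and convexity of $1/x$,

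$$
\frac12\sum v_\xi^*K^+v_\xi\ge\sum\frac1{2\bar\mu(\xi)}\ge(1-o(1))\frac{dL^2}{\pi^3n^2}\sum_{0<|k|\le Y}|k|^{-2}.
$$

The last sum is asymptotic to $\pi^2/3$ for $d=1$ and to $\pi\ln N$ for $d=2$. The right side is therefore $(1-o(1))NR/n^2$, and (C.1) gives the claim.

**Paths.** Fix an integer $Q\ge3$. Take consecutive blocks $I_1,\dots,I_Q$ of $\ell=\lfloor N/Q\rfloor$ nodes, with normalized indicator vectors $e_1,\dots,e_Q$. Their zero-sum combinations form a subspace of dimension $Q-1$, with orthogonal projector

$$
\Pi=\frac1Q\sum_{k<l}(e_l-e_k)(e_l-e_k)^\top .
$$

For $l-k\ge2$, put $m=(l-k-1)\ell$. Let $g$ vanish up to the last node of $I_k$, rise by one per hop for $m$ hops, and stay constant afterwards. Then $(e_l-e_k)^\top g=m\sqrt\ell$, and $|S|\le m+2n$ in Lemma 2. Since $n=O(\sqrt N)$, (C.2) gives

$$
(e_l-e_k)^\top K^+(e_l-e_k)\ge\frac{8\ell m^2}{\pi n^2(m+2n)}=(1-o(1))\frac{8\ell^2(l-k-1)}{\pi n^2}.
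$$

Because $\sum_{k<l}(l-k-1)=\binom Q3$, it follows that

$$
\frac12\operatorname{tr}(\Pi K^+)\ge(1-o(1))\frac{4N^2}{\pi n^2}\binom Q3Q^{-3}.
$$

Apply (C.1), let $N\to\infty$, and then let $Q\to\infty$. This gives $R=2N/(3\pi)$ and completes part (a).

**Proof of (V.1).** Join a root to $k\ge2$ paths, which we call handles, each with $\rho-1$ nodes. Attach $k$ leaves to the far end of each handle. This tree has radius $\rho$, and $N\sim k^2$ as $k\to\infty$. If $\rho\le2n$, (V.1) follows from $V\ge V_0$, so assume $\rho>2n$.

On branch $l$, define

$$
g_l(v)=\min\{\max\{\operatorname{depth}(v)-n,\,0\},\ \rho-2n\},
$$

and set $g_l=0$ elsewhere. For $g_l$, the set $S$ of Lemma 2 lies in handle $l$. Hence the vectors $g_l$ are both orthogonal and $K$-orthogonal, and

$$
g_l^\top Kg_l\le\frac{\pi n^2\rho}8,\qquad \|g_l\|^2\ge k(\rho-2n)^2 .
$$

Their span meets $\mathbf 1^\perp$ in a subspace of dimension $k-1$. Apply (C.1) to an orthonormal basis of this subspace, and use (C.2) with $g=v$. This gives

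$$
V(n)\ge V_0+(k-1)\Big(\frac{4k(\rho-2n)^2}{\pi n^2\rho}-C^*\Big).
$$

Divide by $N-1$, let $k\to\infty$, and use $(\rho-2n)^2/\rho\ge\rho-4n$. ∎

### D. Proof of Theorem 5

Write $\tau=\tau_n$ and diagonalize $K$. For an eigenvalue $\lambda$, put $x=\lambda\tau$ and

$$
h_\tau(z,x)=z\,r(z/\tau)+xe^{-z},
$$

where, for (VI.1), (VI.2) and (VI.3) respectively,

$$
r(y)=1+\frac y\eta,\qquad r(y)=\frac{e^y-1}y,\qquad r(y)=\frac{(e^y-1)(e^y-1+\eta)}{\eta y}.
$$

The modal transfer function is $\tau/(\eta h_\tau(z,x))$, with Laplace variable $z/\tau$ in continuous time and shift variable $e^{z/\tau}$ in discrete time. By Parseval's identity, a stable mode has variance $\tau\varphi_\tau(x)/\eta^2$, where

$$
\varphi_\tau(x)=\frac1{2\pi}\int_{I_\tau}\frac{d\omega}{|h_\tau(\mathrm i\omega,x)|^2}.
$$

Here $I_\tau=\mathbb R$ in continuous time and $I_\tau=[-\pi\tau,\pi\tau]$ in discrete time. The same integral over $\mathbb R$ with $h_\infty=z+xe^{-z}$ equals $\varphi(x)$.

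In each model, $r$ is entire and $r(0)=1$. Moreover, $|r(\mathrm i\omega/\tau)|\ge c_r$ on $I_\tau$, for some $c_r\in(0,1]$ independent of $\tau$.

**Convergence of Modal Variances.** Fix $\delta\in(0,\Lambda)$, and let $0\le x\le\Lambda-\delta$. The function

$$
|h_\infty(\mathrm i\omega,x)|^2=\omega^2+x^2-2x\omega\sin\omega
$$

vanishes only at $(\omega,x)=(0,0)$. Its ratio to $\omega^2+x^2$ tends to one there and as $|\omega|\to\infty$. Hence $|h_\infty|^2\ge c_\delta(\omega^2+x^2)$ for some $c_\delta>0$.

Since $|h_\tau-h_\infty|=|\omega|\,|r(\mathrm i\omega/\tau)-1|$, we have $h_\tau/h_\infty\to1$ uniformly for $|\omega|\le\omega_0$ and $0<x\le\Lambda-\delta$, for any fixed $\omega_0$. For $|\omega|\ge\omega_0\ge\pi/c_r$, both moduli are at least $c_r|\omega|/2$ on their domains of integration. Both tails are therefore $O(1/\omega_0)$. Because $\varphi\ge C^*$, we conclude that

$$
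\varphi_\tau/\varphi\to1\quad\text{uniformly on }(0,\Lambda-\delta]. \tag{D.1}
$$

The same estimates show that, for large $\tau$, $h_\tau(\mathrm i\omega,x)\ne0$ for all $\omega\in I_\tau$ and $0<x\le\Lambda-\delta$.

**Stability Intervals.** We claim that a mode is stable exactly when $x$ lies in a bounded interval $(0,\Lambda_\tau)$, and that $\Lambda_\tau\to\Lambda$.

For (VI.1), [7, Prop. 2] gives $\Lambda_\tau=b/\sin b$, where $b\in(0,\pi/2)$ solves $b\tan b=\eta\tau$. At the endpoints there is a root on the imaginary axis. For (VI.2), [7, Prop. 4] gives $\Lambda_\tau=2\tau\sin(\pi/(4\tau+2))$. Both expressions tend to $\Lambda$.

For (VI.3), the poles solve $\chi(\zeta)=-\eta\lambda$, where $\chi(\zeta)=\zeta^\tau(\zeta-1)(\zeta-1+\eta)$. If $\lambda\le0$, there is a real pole $\zeta\ge1$. For small $\lambda>0$, all poles lie inside the unit circle, while for large $\lambda$ their product exceeds one in modulus. At any pole on the unit circle with $\lambda>0$,

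$$
\operatorname{Re}\frac{\zeta\chi'(\zeta)}{\chi(\zeta)}=\tau+\frac12+\operatorname{Re}\frac\zeta{\zeta-1+\eta}>0 .
$$

Such a pole is simple, and $d\log\zeta/d\log\lambda=\chi/(\zeta\chi')$ has positive real part. Every crossing is thus outward, and $\Lambda_\tau$ is the value of $x$ at the first crossing.

The nonvanishing of $h_\tau$ shown above gives $\liminf\Lambda_\tau\ge\Lambda$. For $x$ slightly larger than $\Lambda$, $h_\infty(\cdot,x)$ has a zero with positive real part. By Hurwitz's theorem, so does $h_\tau(\cdot,x)$ for large $\tau$. Hence $\limsup\Lambda_\tau\le\Lambda$.

**Proof of (VI.4).** Fix $\vartheta\in(0,1)$. We show that, for all large $\tau$,

$$
\begin{aligned}
\varphi_\tau(\vartheta x)&\le\vartheta^{-2}\varphi(x)&&\text{for }0<x<\Lambda,\\
\varphi(\vartheta x)&\le\vartheta^{-2}\varphi_\tau(x)&&\text{for }0<x<\Lambda_\tau .
\end{aligned} \tag{D.2}
$$

The arguments on the left are stabilizing because $\Lambda_\tau\to\Lambda$. The first inequality follows from (D.1) and the bound $\varphi(\vartheta x)\le\varphi(x)/\vartheta$ implied by Lemma 1.

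Suppose the second fails along a sequence with $\tau\to\infty$ and $x\to x_\infty\in[0,\Lambda]$. If $x_\infty<\Lambda$, the same two facts give a contradiction. If $x_\infty=\Lambda$, the left side stays bounded. The right side diverges by Fatou's lemma, because $h_\infty(\mathrm i\pi/2,\Lambda)=0$ makes the limiting integral infinite. This proves (D.2).

Since $\mathcal K_n$ is closed under scaling, we can sum (D.2) over eigenvalues and take infima. This gives

$$
\vartheta^2\le\frac{\eta^2\hat J(n)}{\tau V(n)}\le\vartheta^{-2}.
$$

The threshold on $\tau$ comes from scalar estimates, so it is independent of $G$ and $n$. This proves (VI.4).

**Optimal Architectures.** Let $f(n)=f_1n^\alpha$ with $0<\alpha<2$. By (VI.4), $\eta^2\hat J(n)/J(n)\to1$ as $n\to\infty$, uniformly in $G$. Choose $n_0$ such that this ratio lies in $[1/2,2]$ for $n\ge n_0$. Comparison with the architecture $\max\{n_0,n_c\}$ shows that every minimizer is at most $8^{1/\alpha}\max\{n_0,n_c\}=O(\sqrt\rho)$.

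It remains to exclude bounded minimizers on rings, paths and tori. Fix $n$, and hence $\tau$. For $0<x<\Lambda_\tau$ and $|\omega|\le x/\Lambda_\tau$, we have $|h_\tau(\mathrm i\omega,x)|=O_\tau(x)$. Thus $\varphi_\tau(x)\ge c_\tau/x$ for some $c_\tau>0$.

Lemma 1 also gives $\varphi(\beta x/\Lambda_\tau)\le C^*\Lambda_\tau/x$. Scaling the gains by $\beta/\Lambda_\tau$ therefore shows that $\hat J(n)\ge c'_nV(n)$, with $c'_n>0$ independent of $G$.

By Theorem 2(a), each fixed $n$ then costs at least a constant times $NR$, whereas $\hat J(\lceil\nu(R)\rceil)=O(NR^{\alpha/2})$. The minimizers thus tend to infinity. Along them, $\eta^2\hat J\sim J$, and the proof of Theorem 4(c) gives (V.2). ∎
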